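# A Sharp Normal Approximation for Stable Nonlinear Spatial Autoregressions on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the Wasserstein distance to normality for possibly discontinuous statistics of nonlinear spatial autoregressive models. The weights matrix needs only a row-sum stability condition, with no metric, decay, sparsity or column-sum assumption. The shocks are independent, with Lipschitz densities and bounded third moments. The link function is Lipschitz and smooth apart from kinks, as in the Tobit model. The statistics are sums of smooth Lipschitz terms and of bounded products of threshold terms.

The bound is $C\sum_j c_j^3/\sigma^3$, where $\sigma^2$ is the variance and the $c_j$ are weighted column sums of the spatial multiplier. This is the classical bound for the sample sum of the linear model, and it is attained up to a constant for every stable nonnegative weights matrix. It gives the rate $n^{-1/2}$ when the $c_j$ are bounded and $\sigma^2$ is of order $n$. Among statistics with variance of order $\sum_j c_j^2$, the central limit theorem holds throughout the class if and only if no unit is dominant. Under these variance and no-dominance conditions, we also prove asymptotic normality of the score of the spatial autoregressive Tobit model.

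**Key words:** functional dependence, Berry–Esseen bound, spatial autoregressive model, Tobit model, dominant units, Stein's method

**JEL:** C10, C21, C24, C31

## 1. Introduction

The asymptotic theory of the linear spatial autoregressive (SAR) model does not use geography. Kelejian and Prucha (2001) and Lee (2004) work with bounded row and column sums, and Lee, Yang and Yu (2023) let some column sums diverge. For a linear aggregate, Acemoglu, Carvalho, Ozdaglar and Tahbaz-Salehi (2012) show that normality turns on whether a single unit has a non-negligible share of the influence.

Nonlinear models have required much more. Near-epoch dependence (Jenish and Prucha, 2012; Xu and Lee, 2015) places the units in $\mathbb R^d$ and makes dependence decay with distance. Wu, Jiang and Xu (2025) weaken the required decay by extending the functional dependence measure (FDM) of Wu (2005) to irregular lattices. They name general networks and quantile regression as directions for further work. The network theorems of Kojevnikov, Marmer and Song (2021) and Leung and Moon (2019) rely on decay in path distance or on stabilization.

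The closest work to ours is Jiang, Wang, Wu and Xu (2025), who prove an FDM central limit theorem (CLT) without a metric. Their sufficient conditions need either two derivatives or polynomial decay of each unit's ordered influences. Their theorem fails to apply to a simple count on a dense network (see Section 5). Li and Lunde (2026) treat linear heterogeneous models by averaging over a random graph. Lu, Wang and Zhang (2026) obtain the Kolmogorov rate $n^{-1/2}$ for a nonlinear SAR model on a path.

It has thus remained unclear whether kinks and discontinuities really require more of the network than the linear model does. We show that they do not, provided the shocks are independent with Lipschitz densities and bounded third moments. Let $A$ dominate the interaction matrix entrywise, and let $M=\sum_{t\ge0}A^t$ have bounded row sums. Let $c_j$ be the $j$th column sum of $M$. For the statistics $S$ described in Theorem 4.1, with unit weights,
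$$
d_W\Big(\frac{S-\mathbb ES}{\sigma},N(0,1)\Big)\le C\,\frac{\sum_jc_j^3}{\sigma^3},\qquad \sigma^2=\operatorname{Var}S .
$$
The class includes censoring counts, empirical distribution functions and join counts. One constant serves for lattices, sparse graphs, dense graphs and graphs with hubs. For each $A$, the bound is attained up to a constant.

The argument rests on one observation. A perturbation of size $\delta$ moves an indicator by about $\delta^{1/p}$ in $L^p$, which destroys summability. But the indicator moves only when a unit's own shock is within $\delta$ of a threshold set by the other shocks. We keep track of these events in place of their norms.

We combine this bookkeeping with Stein's method, following Chatterjee (2008, 2009) in showing that a Stein coefficient is nearly constant. On dense networks the natural coefficient need not concentrate. We therefore first integrate out the shock of each unit that sits at a threshold.

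Section 2 gives the definitions, Section 3 the general theorems, and Section 4 the applications to SAR models. Section 5 compares our results with those based on the FDM, and Section 6 concludes. The appendices contain the proofs.

**Notation.** For a matrix, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the largest absolute row and column sums. For a vector, $\|\cdot\|$ is the Euclidean norm. Absolute values and inequalities are entrywise, $\mathbf 1_I$ is the indicator vector of $I$, and $\langle x\rangle=1+\|x\|$. The vector $e^{j,x}$ is $e$ with its $j$th entry replaced by $x$. Functions on $\mathbb R^n$ are evaluated at the shock vector $\epsilon$ inside expectations, and $\mathbb E_I$ integrates out the coordinates in $I$. The Wasserstein distance $d_W(X,X')$ is the supremum of $|\mathbb Eg(X)-\mathbb Eg(X')|$ over 1-Lipschitz $g$. We fix a number $K\ge 11$. Unless stated otherwise, $C$ depends only on $K$. All parametrized families are jointly measurable.

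## 2. Crossing Profiles and Threshold Statistics

The following two assumptions are in force throughout.

**Assumption 1.** The shocks $\epsilon_1,\dots,\epsilon_n$ are independent. Each $\epsilon_i$ has a $K$-Lipschitz density $p_i$ on $\mathbb R$, and $\mathbb E|\epsilon_i|^3\le K$.

**Assumption 2.** The matrix $A=(a_{ij})$ is nonnegative, the series $M=(m_{ij})=\sum_{t\ge0}A^t$ converges, and $\|M\|_\infty\le K$.

Assumption 2 holds whenever $\|A\|_\infty\le1-1/K$. We write $|e|_l=\sum_jm_{lj}|e_j|$ for the size of a perturbation as felt by unit $l$.

### 2.1. Crossing Profiles

**Definition 2.1.** Let $L\ge1$. A *frontier* of unit $l$ is a function $\tau:\mathbb R^n\to\mathbb R$ that does not depend on $e_l$ and satisfies $|\tau(e)-\tau(e')|\le L|e-e'|_l$. It is *tight* if this inequality holds with $1/m_{ll}$ in place of $L$. A *gauge* of unit $l$ is a function
$$
N_l(e,\delta)=\delta+\int 1\{|e_l-\tau_s(e)|\le L\delta\}\,\eta(ds),
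$$
where the $\tau_s$ are frontiers of $l$ and $\eta$ is a probability measure. A function $T$ has *crossing profile* $q\in[0,\infty)^n$, written $T\preceq q$, if there are gauges such that
$$
|T(e)-T(e')|\le\sum_lq_lN_l(e,|e-e'|_l)\qquad\text{for all }e,e'. \tag{2.1}
$$

We always take $L$ to be a constant depending only on $K$.

A function with $|\partial_jT|\le m_{lj}$ for all $j$ has profile $\mathbf 1_l$. So does the indicator $1(e_l>\tau(e))$ of a frontier of $l$, after increasing $L$ by one. Smooth and discontinuous functions of a unit are therefore measured in the same way.

### 2.2. Threshold Statistics

**Definition 2.2.** A function $h\in C^1(\mathbb R^n)$ is *regular at $i$* if, for every $j$,
$$
|\partial_jh|\le Km_{ij}\qquad\text{and}\qquad\partial_jh\preceq K(m_{il}m_{lj})_{l\le n}\quad\text{with }L=K.
$$

The product $m_{il}m_{lj}$ allows a kink at unit $l$ to alter the transmission from $j$ to $i$.

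**Definition 2.3.** A *threshold statistic* with weights $\omega\in[0,\infty)^n$ is a function
$$
S=\sum_i\omega_ih_i+\int X_\alpha\,\nu(d\alpha),\qquad X_\alpha(e)=\prod_{k\in I_\alpha}b_{\alpha k}(e)\,1\{e_k>\tau_{\alpha k}(e)\},
$$
with the following properties.

1. Each $h_i$ is regular at $i$, and $b_{\alpha k}$ and $\tau_{\alpha k}$ are regular at $k$.
2. Each $\tau_{\alpha k}$ is a tight frontier of $k$, $|b_{\alpha k}|\le K$, and $1\le|I_\alpha|\le K$.
3. The measure $\nu$ satisfies $\nu\{\alpha:k\in I_\alpha\}\le\omega_k$ for every $k$.

Its *influence vector* is $c=M^\top\omega$.

## 3. Properties of Threshold Statistics

### 3.1. A Covariance Inequality

**Theorem 3.1.** *Under Assumptions 1 and 2, if $T\preceq q$ and $T'\preceq q'$, then*
$$
|\operatorname{Cov}(T,T')|\le C\,q^\top MM^\top q'.
$$
*In particular, every threshold statistic satisfies $\operatorname{Var}S\le C\|c\|^2$.*

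Up to the constant, this is the covariance of $q^\top M\epsilon$ and $q'^\top M\epsilon$ in the linear model.

### 3.2. Normal Approximation

**Theorem 3.2.** *Under Assumptions 1 and 2, let $S$ be a threshold statistic with $\sigma^2=\operatorname{Var}S>0$. Then*
$$
d_W\Big(\frac{S-\mathbb ES}{\sigma},N(0,1)\Big)\le C\,\frac{\sum_jc_j^3}{\sigma^3}. \tag{3.1}
$$

For example, let $\omega=\mathbf 1_{T_n}$ for a set $T_n$ of observed units, and suppose that $\|M\|_1\le K$. Then $\sum_jc_j^3\le K^3|T_n|$. If also $\sigma^2\ge|T_n|/K$, the error is at most $C|T_n|^{-1/2}$.

The next result shows that (3.1) cannot be improved on any network.

**Proposition 3.1.** *Let $A$ satisfy Assumption 2 and let $\omega\ne0$. Let each $\epsilon_i+2$ have density $xe^{-x}$ on $(0,\infty)$. Then Assumption 1 holds, $S=\omega^\top M\epsilon$ is a threshold statistic, and*
$$
d_W(S/\sigma,N(0,1))\ge|\mathbb E\sin(S/\sigma)|\ge\frac{\sum_jc_j^3}{5\sigma^3}.
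$$

Since $\max_jc_j^3\le\sum_jc_j^3\le\|c\|^2\max_jc_j$, the two results give a necessary and sufficient condition.

**Corollary 3.1.** *Consider a sequence of pairs $(A,\omega)$ satisfying Assumption 2 with a fixed $K$, and with $\omega\neq0$. The following are equivalent.*

*(a) No unit is dominant:*
$$
\max_jc_j/\|c\|\to0. \tag{3.2}
$$

*(b) For all shocks satisfying Assumption 1 and all threshold statistics with weights $\omega$ and $\liminf\sigma/\|c\|>0$, we have $(S-\mathbb ES)/\sigma\xrightarrow{d}N(0,1)$.*

## 4. Examples

### 4.1. Nonlinear Spatial Autoregressive Models

Consider the system
$$
Y_i=F_i(Z_i),\qquad Z_i=\mu_i+\sum_jB_{ij}Y_j+\epsilon_i, \tag{4.1}
$$
where $\mu$ and $B$ are nonrandom and the entries of $B$ may have either sign.

**Assumption 3.** $|B|\le A$. Each $F_i$ is 1-Lipschitz. Its derivative is almost everywhere the sum of a $K$-Lipschitz function and a function of total variation at most $K$.

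The usual nonlinear SAR model has $B=\lambda W$ and $\mu=X\beta$, with the Lipschitz constant of the link absorbed into $B$. Linear, Tobit and doubly censored links all satisfy Assumption 3.

Regressors, threshold variables and networks that are independent of $\epsilon$ are handled by conditioning. This covers the threshold SAR model. A dynamic panel with given initial values takes the form (4.1) when the pairs $(i,t)$ are treated as units.

Let $V_i=\sum_j\ell_{ij}Y_j$ be a vector of dimension at most $K$, with $\|\ell_{ij}\|\le K(I+A)_{ij}$. The leading case is $V_i=(Y_i,W_{i\cdot}Y)$ with $A=\bar\lambda|W|$ and $\bar\lambda>0$.

**Theorem 4.1.** *Let Assumptions 1–3 hold, and consider the finite sum*
$$
S=\sum_i\omega_ig_i(V_i)+\sum_\alpha\nu_\alpha\prod_{k\in I_\alpha}g_{\alpha k}(V_k)\,r_{\alpha k}(Z_k). \tag{4.2}
$$
*Suppose that:*

1. *the gradients of $g_i$ and $g_{\alpha k}$ are $K$-Lipschitz and bounded by $K$, and $|g_{\alpha k}|\le K$;*
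2. *each $r_{\alpha k}$ has supremum norm and total variation at most $K$;*
3. *$1\le|I_\alpha|\le K$, and $\sum_{\alpha:k\in I_\alpha}|\nu_\alpha|\le\omega_k$ for every $k$.*

*If $\sigma^2=\operatorname{Var}S>0$, then (3.1) holds with $c=M^\top\omega$.*

For monotone links, (4.2) includes $\sum_i1(Y_i\le y)$ and the join count $\sum_{i,j}w_{ij}1(Y_i>0)1(Y_j>0)$. For the latter, $\omega_k$ is the sum of the $k$th row and column sums of $|W|$.

Polynomially growing terms, such as quadratic moments, can be added if only a CLT is wanted.

**Proposition 4.1.** *Consider a sequence of models and statistics $S$ as in Theorem 4.1, with a fixed $K$. Suppose that $|\mu_i|,|F_i(0)|\le K$ and that $\sup_{n,i}\mathbb E|\epsilon_i|^p<\infty$ for every $p$. Let*
$$
\tilde S=S+\sum_i\omega_i\sum_{t\le K}\tilde g_{it}(V_i)\,r_{it}(Z_i).
$$
*Here the $r_{it}$ satisfy condition 2 above, and each $\tilde g_{it}\in C^2$ is bounded, together with its first two derivatives, by $K\langle v\rangle^K$. If (3.2) holds and $\liminf\operatorname{Var}(\tilde S)/\|c\|^2>0$, then the standardized $\tilde S$ converges in distribution to $N(0,1)$.*

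### 4.2. The SAR Tobit Model

Let $Y=\max(0,\lambda WY+X\beta+\epsilon)$, with $w_{ii}=0$, uniformly bounded nonrandom regressors and i.i.d. $N(0,s^2)$ shocks. Put $z_i=(Y_i-\lambda W_{i\cdot}Y-X_{i\cdot}\beta)/s$. The log-likelihood (Xu and Lee, 2015) is
$$
\sum_i\Big[1(Y_i=0)\log\Phi(z_i)+1(Y_i>0)\log\frac{\Phi'(z_i)}{s}\Big]+\log\det(I-\lambda W_+),
$$
where $W_+$ is the principal submatrix of $W$ on the uncensored units.

**Corollary 4.1.** *Suppose that $|\lambda|\le\bar\lambda$ and $\bar\lambda\sup_n\|W\|_\infty<1$ for some $\bar\lambda>0$. Let $c$ be the vector of column sums of $(I-\bar\lambda|W|)^{-1}$. Let $\mathcal S_n$ be the score at the true parameter, with covariance matrix $\Sigma_n$. If (3.2) holds and $\liminf\lambda_{\min}(\Sigma_n)/\|c\|^2>0$, then*
$$
\Sigma_n^{-1/2}(\mathcal S_n-\mathbb E\mathcal S_n)\xrightarrow{d}N(0,I).
$$

### 4.3. Quantile Moments

In the linear SAR model, take $A=\bar\lambda|W|$ as above. For a trial value $\lambda'$,
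$$
Y-\lambda'WY=P(\mu+\epsilon),\qquad P=I+(\lambda-\lambda')W(I-\lambda W)^{-1},
$$
and $|P-I|\le|\lambda-\lambda'|M/\bar\lambda$. So for $\lambda'$ in a fixed neighborhood of $\lambda$, we have $P_{ii}\ge1/2$ and $|P_{ij}|/P_{ii}\le m_{ij}/m_{ii}$. The sign of each residual is then determined by an affine tight frontier.

Theorem 3.2 therefore applies to the quantile moments $\sum_ix_i1(Y_i>\lambda'W_{i\cdot}Y+X_{i\cdot}\beta')$ with bounded nonrandom instruments $x_i$. One constant serves for all such $\lambda'$ and all $\beta'$.

## 5. Comparison with Functional Dependence

**Lattices.** Wu, Jiang and Xu (2025) consider weights that decay as $d_{ij}^{-\vartheta}$ in the distance $d_{ij}$, with $\vartheta>d$. Their Theorem 3.5 and Proposition 4.3 give a CLT for $\sum_iY_i$ when $\vartheta>3d/2$. Through their Proposition 5.4, indicators need $\vartheta>5d/2$.

Under our Assumptions 1 and 3, every $\vartheta>d$ gives the rate $n^{-1/2}$ for both statistics, provided that $\sigma^2$ is of order $n$. This follows from the next result, which is in the spirit of Jaffard (1990).

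**Proposition 5.1.** *Let the units lie in $\mathbb R^d$ at mutual distances $d_{ij}\ge1$. Suppose that $\|A\|_\infty\le\zeta\in(0,1)$, and that $a_{ij}\le Kd_{ij}^{-\vartheta}$ for $i\ne j$, where $\vartheta>d$. Then $\|M\|_1$ is bounded by a constant depending only on $K,\zeta,\vartheta$ and $d$.*

**Dense networks.** Take the linear model with $\mu=0$ and $B_{ij}=a_{ij}=1/(2n)$. Then $Y_i=\epsilon_i+\bar\epsilon$, and $c_j=2$ for unit weights. With normal shocks, the $L^p$-FDM of $1(Y_i>0)$ with respect to $\epsilon_j$ is of order $n^{-1/p}$ for $j\neq i$.

The quantity that must vanish in condition (3.4) of Jiang et al. (2025) is then of order $n^{p/2}$. Theorem 4.1 gives the error $O(n^{-1/2})$ for this count, without using the symmetry of the example.

**The density condition.** The FDM bounds for indicators need only bounded densities. On arbitrary networks this is not enough. In the same example, let the shocks be uniform on $[-1,1]$. Stochastic equicontinuity of the i.i.d. empirical process gives
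$$
n^{-1/2}\sum_i1(Y_i>1)=\tfrac12\max(0,\sqrt n\,\bar\epsilon)+o_p(1).
$$
The limit is nondegenerate and not normal, although (3.2) holds. Some regularity of the density beyond boundedness is therefore necessary.

## 6. Conclusion

For the models and statistics studied here, nonlinearity and discontinuity cost only a constant in the normal approximation. Apart from the variance, the network enters the bound through the same influence vector as in the linear model.

Several questions remain. Our bound is in Wasserstein distance, and the standard conversion gives only its square root in Kolmogorov distance. We do not cover discontinuous links, for which equilibria can be multiple. We also do not construct a variance estimator that is valid without a metric.

# Appendices

## A. Auxiliary Lemmas

Let $G_j$ be the distribution function of $\epsilon_j$. Let $\varrho(x)=\frac14\langle x\rangle^{-3/2}$, which is a probability density. Define
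$$
\kappa_j(x,y)=G_j(x\wedge y)-G_j(x)G_j(y),\qquad\dot\kappa_j(x,y)=\{G_j(x)-1(y\le x)\}p_j(y),
$$
and $\theta_j(x)=\langle x\rangle^{-3}+\int\kappa_j(x,y)\,dy$.

**Lemma A.1.**

*(i) We have $p_j\le C\varrho$ and $0\le\kappa_j(x,y)\le C\varrho(x)\varrho(y)$. Also $|\dot\kappa_j(x,y)|\le C\varrho(x)$ and $\int|\dot\kappa_j(x,y)|\,dy\le C\langle x\rangle^{-3}$.*

*(ii) We have $\theta_j\le C\varrho$ and $\int\langle x\rangle\theta_j(x)\,dx\le C$.*

*(iii) If $U$ grows at most linearly and $\phi$ is Lipschitz, then*
$$
\operatorname{Cov}(U(\epsilon_j),\phi(\epsilon_j))=\iint\dot\kappa_j(x,y)U(y)\phi'(x)\,dy\,dx.
$$
*If $U$ is Lipschitz, then $\int\dot\kappa_j(x,y)U(y)\,dy=\int\kappa_j(x,y)U'(y)\,dy$.*

*(iv) For $\phi\in C^1(\mathbb R)$, we have $\sup_tp_j(t)|\phi(t)|\le C\int\varrho\,(|\phi|+|\phi'|)$.*

*Proof.* Markov's inequality gives $\min(G_j,1-G_j)(x)\le C\langle x\rangle^{-3}$. The Lipschitz property gives $p_j^2/(2K)\le\min(G_j,1-G_j)$. Moreover, $\kappa_j(x,y)$ is at most this minimum evaluated at either argument.

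For $x\ge0$, bound $|\dot\kappa_j|$ by $(1-G_j(x))p_j(y)$ when $y\le x$, and by $p_j(y)$ when $y>x$. The case $x<0$ is symmetric. Since $\int|\dot\kappa_j|\,dy=2G_j(1-G_j)(x)$, part (i) follows.

Part (iii) is Hoeffding's (1940) identity. It follows by writing $\phi(t)-\phi(0)=\int\{1(t>x)-1(0>x)\}\phi'(x)\,dx$, and likewise for $U$. By monotone convergence it gives $\iint|x|\kappa_j=\operatorname{Cov}(\epsilon_j|\epsilon_j|/2,\epsilon_j)\le C$, which with (i) proves (ii).

For (iv), use $|\phi(t)|\le\int_t^{t+1}(|\phi|+|\phi'|)$, and $p_j(t)\le C\varrho(u)$ for $u\in[t,t+1]$. ∎

**Lemma A.2.** *We have $m_{ii}\ge1$ and $m_{ik}m_{kj}\le m_{kk}m_{ij}$. For $i\ne k$, we have $m_{ik}m_{ki}\le m_{kk}(m_{ii}-1)$. With $\bar c=Mc$, we have $\omega\le c\le\bar c$ and*
$$
\mathcal E:=\sum_lc_l\bar c_l^{\,2}\le C\sum_lc_l^3 .
$$

*Proof.* The entry $m_{ij}$ is the total $A$-weight of the walks from $i$ to $j$. Split a walk at its last visit to $k$. This shows that $m_{kj}/m_{kk}$ is the weight of the walks from $k$ to $j$ that never return to $k$. It also shows that $m_{ik}m_{kj}/m_{kk}$ is the weight of the walks from $i$ to $j$ that visit $k$. The first claims follow.

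Put $u=M\mathbf 1$, so that $1\le u_l\le K$ and $Au=u-\mathbf 1\le(1-1/K)u$. Also $A^\top c=c-\omega\le c$. By Cauchy–Schwarz, $(Ax)_l^2\le(Au)_l\sum_ja_{lj}x_j^2/u_j$. Hence the seminorm $\|x\|_*^2=\sum_lc_lx_l^2/u_l$ satisfies $\|Ax\|_*^2\le(1-1/K)\|x\|_*^2$. Summing the series gives $\|Mc\|_*\le2K\|c\|_*$. ∎

**Lemma A.3 (rules for profiles).**

*(i) Algebra. Profiles add under sums and integrals, and are preserved by 1-Lipschitz maps. If $T\preceq q$ and $T'\preceq q'$, then $TT'\preceq q\sup|T'|+q'\sup|T|$.*

*(ii) Averaging. Let $T\preceq q$. Replace the coordinates in a set $J$, in both $e$ and $e'$, by the same independent variables $\xi$, whose densities are at most $C$. Then $\mathbb E|T(e^{J,\xi})-T(e'^{J,\xi})|$ is bounded as in (2.1), with profile $Cq$. Tightness of the frontiers is preserved. For a single coordinate, the density may be replaced by a nonnegative weight whose supremum and integral are at most $C$.*

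*(iii) Pinning. Let $\tau$ be a tight frontier of $k$, and let $\pi e=e^{k,\tau(e)}$. Then $|\pi e-\pi e'|_l\le2|e-e'|_l$ for all $l$. If $T\preceq q$ with tight frontiers and $q_k=0$, then $T\circ\pi\preceq2q$.*

*Proof.* Part (i) holds because a mixture of gauges of $l$ is a gauge of $l$.

For (ii), replacement does not increase $|e-e'|_l$, and gauges increase in $\delta$. If $l\notin J$, then $\mathbb EN_l(e^{J,\xi},\delta)$ is again a gauge. If $l\in J$, integrating over $\xi_l$ bounds it by $C\delta$.

The first claim in (iii) follows from $m_{lk}m_{kj}/m_{kk}\le m_{lj}$. Now let $\tau'$ be a tight frontier of $l\ne k$, and put $\Delta(e)=e_l-\tau'(\pi e)$. By Lemma A.2, $\Delta$ increases in $e_l$ at rate at least
$$
1-\frac{m_{lk}m_{kl}}{m_{ll}m_{kk}}\ge\frac1{m_{ll}}\ge\frac1K .
$$
When the other coordinates change, $\Delta$ moves by at most $2|e-e'|_l$. Its zero in $e_l$ is therefore a frontier $\hat\tau$ with constant $2K$, and $|e_l-\hat\tau(e)|\le K|\Delta(e)|$. So $N_l(\pi e,2\delta)$ is at most twice a gauge with constant $2KL$, evaluated at $(e,\delta)$. ∎

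**Lemma A.4.** *Let $\epsilon^*$ be an independent copy of $\epsilon$. Let $\xi$ agree with $\epsilon$ on a fixed set of coordinates and with $\epsilon^*$ elsewhere. For any gauges $N_l$ and $N'_k$,*
$$
\mathbb EN_l(\epsilon,\delta)\le C\delta,\qquad\mathbb E[N_l(\epsilon,\delta)N'_k(\xi,\delta')]\le C\delta(\delta'+m_{kl}).
$$
*These bounds hold conditionally on all variables other than $\epsilon_l$, and other than $(\epsilon_l,\xi_k)$, respectively. They use only that the shocks are independent with bounded densities.*

*Proof.* The first bound follows by integrating over $\epsilon_l$. For the second, it suffices to fix frontiers $\tau,\tau'$ and bound
$$
\mathbb P\big(|\epsilon_l-\tau(\epsilon)|\le L\delta,\ |\xi_k-\tau'(\xi)|\le L\delta'\big).
$$
If $m_{kl}\ge1/(2KL^2)$, which includes the case $k=l$, drop the second event.

Otherwise, fix all variables except $u=\epsilon_l$ and $v=\xi_k$. The events become $|u-\phi(v)|\le L\delta$ and $|v-\tilde\phi(u)|\le L\delta'$. The Lipschitz constants of $\phi$ and $\tilde\phi$ have product at most $L^2m_{lk}m_{kl}\le1/2$. Substitute $t=u-\phi(v)$, which preserves area. For each $t$, the map $v\mapsto v-\tilde\phi(t+\phi(v))$ increases at rate at least $1/2$. The region thus has area at most $8L^2\delta\delta'$. ∎

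## B. Proofs for Section 3

### Proof of Theorem 3.1

Let $\xi=(\epsilon_1,\dots,\epsilon_j,\epsilon^*_{j+1},\dots,\epsilon_n^*)$, which depends on $j$. Orthogonality of martingale differences gives
$$
\operatorname{Cov}(T,T')=\tfrac12\sum_j\mathbb E\big[\{T(\epsilon)-T(\epsilon^{j,\epsilon_j^*})\}\{T'(\xi)-T'(\xi^{j,\epsilon_j^*})\}\big].
$$
Condition on $(\epsilon_j,\epsilon_j^*)$, and put $D=1+|\epsilon_j-\epsilon_j^*|$. For $l,k\neq j$, Lemma A.4 gives
$$
\mathbb E\big[N_l(\epsilon,m_{lj}D)N'_k(\xi,m_{kj}D)\mid\epsilon_j,\epsilon_j^*\big]\le CD^2m_{lj}(m_{kj}+m_{kl}). \tag{B.1}
$$
This also holds when $l=j$ or $k=j$, because a gauge of $j$ evaluated at $m_{jj}D$ is at most $2m_{jj}D$.

Multiply by $q_lq'_k$ and sum over $j,k,l$. The bound follows because $\sum_jm_{lj}\le K$ and $m_{kl}\le(MM^\top)_{lk}$.

Finally, Lemma A.3(i) gives $X_\alpha\preceq C\mathbf 1_{I_\alpha}$ with tight frontiers. Hence $S\preceq C\omega$. ∎

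### Proof of Theorem 3.2

Let $f$ have a bounded derivative that is Lipschitz with constant $\|f''\|$, and put $\psi_0=f'(S)$. We say that a function has *cost* at most $t$ if it has a profile $q$ with $q^\top\bar c\le t$. We shall construct a function $T$, not depending on $f$, such that
$$
T\text{ has cost at most }C\mathcal E,\qquad\big|\operatorname{Cov}(S,f(S))-\mathbb E[T\psi_0]\big|\le C\|f''\|\mathcal E. \tag{B.2}
$$

This is sufficient. Taking $f(x)=x$ shows that $\mathbb ET=\sigma^2$. Since $\psi_0\preceq C\|f''\|\omega$ and $MM^\top\omega=\bar c$, Theorem 3.1 gives $|\operatorname{Cov}(T,\psi_0)|\le C\|f''\|\mathcal E$. Writing $\hat S=(S-\mathbb ES)/\sigma$ and rescaling $f$, we obtain
$$
|\mathbb E[\hat Sf(\hat S)-f'(\hat S)]|\le C\|f''\|\mathcal E/\sigma^3 .
$$
For each 1-Lipschitz $g$, the equation $f'(x)-xf(x)=g(x)-\mathbb Eg(N(0,1))$ has a solution with $|f'|\le1$ and $\|f''\|\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). Lemma A.2 then yields (3.1).

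**Step 1. The derivative of $S$.** Replace each $\tau_{\alpha k}$ by $\tau_{\alpha k}+\delta t_k$, and average over independent $t_k$ with a smooth density supported in $[0,1]$. Include $t$ in the label $\alpha$. The result is a threshold statistic with the same constants, and it converges to $S$ in $L^2$ as $\delta\to0$. We may therefore assume that $S$ has this form. It is then $C^1$ with a bounded gradient.

Write $b_\alpha=\prod_kb_{\alpha k}$, $\chi_{\alpha k}=1(e_k>\tau_{\alpha k})$ and $\pi_{\alpha k}e=e^{k,\tau_{\alpha k}(e)}$. Define
$$
J_{\alpha k}=\Big(b_\alpha\prod_{l\in I_\alpha\setminus k}\chi_{\alpha l}\Big)\circ\pi_{\alpha k},\qquad D_{\alpha kj}=J_{\alpha k}\,\partial_j\tau_{\alpha k},
$$
$$
Q_j=\sum_i\omega_i\partial_jh_i+\int\partial_jb_\alpha\prod_{k\in I_\alpha}\chi_{\alpha k}\,\nu(d\alpha).
$$
Thus $J_{\alpha k}$ is the jump of $X_\alpha$ across its $k$th frontier.

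Let $\psi$ be bounded. Let $\Theta(x,e)$ not depend on $e_j$ and be bounded by a multiple of $\varrho(x)$. Then
$$
\mathbb E\int\Theta(x,\epsilon)(\psi\,\partial_jS)(\epsilon^{j,x})\,dx=\mathbb E\,\mathcal T_j(\Theta,\psi), \tag{B.3}
$$
where $\mathcal T_j=\mathcal T_j^1+\mathcal T_j^2+\mathcal T_j^3$ and, with $\hat e=\pi_{\alpha k}(e^{j,x})$,
$$
\begin{aligned}
\mathcal T_j^1(e)&=\int\Theta(x,e)(Q_j\psi)(e^{j,x})\,dx,\\
\mathcal T_j^2(e)&=\int_{\{j\in I_\alpha\}}\Theta(\tau_{\alpha j}(e),e)\,J_{\alpha j}(e)\,\psi(\pi_{\alpha j}e)\,\nu(d\alpha),\\
\mathcal T_j^3(e)&=-\int\sum_{k\in I_\alpha\setminus j}\int D_{\alpha kj}(e^{j,x})\,p_k(\hat e_k)\,\Theta(x,\hat e)\,\psi(\hat e)\,dx\,\nu(d\alpha).
\end{aligned}
$$

To see this, let $\varphi_\delta$ be the density of $\delta t_k$, and let $\tau$ be the unshifted frontier. The $j$th derivative of the $k$th averaged indicator is $\varphi_\delta(e_k-\tau)\{1(j=k)-\partial_j\tau\}$. Integrate over the $k$th coordinate, against $dx$ if $k=j$ and against $p_k$ otherwise. Then substitute $e_k=\tau+\delta t_k$.

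The same formula holds for a part of $S$ obtained by restricting the sets $I_\alpha$ to a given family, with or without the terms $h_i$.

**Step 2. Basic costs.** Put $\bar c_I=\sum_{k\in I}\bar c_k$, and define
$$
\lambda_{\alpha kj}=\sum_lm_{kl}m_{lj}\bar c_l+m_{kj}\bar c_{I_\alpha},\qquad\Lambda_j=\sum_lc_lm_{lj}\bar c_l+\int\sum_{k\in I_\alpha}m_{kj}\,\bar c_{I_\alpha}\,\nu(d\alpha).
$$
For $x\ge0$ we have $\int\sum_{k\in I_\alpha}x_k\,d\nu\le\omega^\top x$. Consequently, each of
$$
c_j\bar c_j,\qquad\sum_k\omega_km_{kj}\bar c_k,\qquad\int_{\{j\in I_\alpha\}}\bar c_{I_\alpha}\,d\nu,\qquad\int\sum_{k\in I_\alpha}\lambda_{\alpha kj}\,d\nu \tag{B.4}
$$
is at most $\Lambda_j$. Moreover,
$$
\sum_jc_j\Lambda_j=\mathcal E+\int\bar c_{I_\alpha}^{\,2}\,d\nu\le(1+K)\mathcal E. \tag{B.5}
$$

Lemma A.3(iii), applied to each factor, gives $J_{\alpha k}\preceq C\mathbf 1_{I_\alpha}$. By regularity and the product rule, $D_{\alpha kj}$ is bounded by $Cm_{kj}$ and has cost at most $C\lambda_{\alpha kj}$. The same holds for $p_k(\tau_{\alpha k})D_{\alpha kj}$.

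Define
$$
H=\sum_i\omega_ih_i+\int\mathbb E_{I_\alpha}X_\alpha\,\nu(d\alpha).
$$
This function is $C^1$. The calculation in Step 1 gives
$$
\partial_jH=\sum_i\omega_i\partial_jh_i+\int_{\{j\notin I_\alpha\}}\mathbb E_{I_\alpha}\Big[\partial_jb_\alpha\prod_{k\in I_\alpha}\chi_{\alpha k}-\sum_{k\in I_\alpha}p_k(\tau_{\alpha k})D_{\alpha kj}\Big]\,d\nu .
$$
By Lemma A.3(i)–(ii) and (B.4),
$$
Q_j\text{ and }\partial_jH\text{ are bounded by }Cc_j\text{ and have cost at most }C\Lambda_j. \tag{B.6}
$$

**Step 3. A covariance identity.** Let $H_j=\mathbb E_{\{j+1,\dots,n\}}H$. For a label $\gamma$ and $j\in I_\gamma$, let
$$
X_{\gamma j}=\mathbb E_{\{k\in I_\gamma:k>j\}}X_\gamma,\qquad U_{\gamma j}=X_{\gamma j}-\mathbb E_jX_{\gamma j}.
$$
Then
$$
S-\mathbb ES=\sum_j(H_j-\mathbb E_jH_j)+\int\sum_{j\in I_\gamma}U_{\gamma j}\,\nu(d\gamma).
$$
Define the kernels
$$
\Theta_j(x,e)=\int\dot\kappa_j(x,y)H_j(e^{j,y})\,dy=\int\kappa_j(x,y)\,\partial_jH_j(e^{j,y})\,dy,
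$$
$$
\Theta_{\gamma j}(x,e)=\int\dot\kappa_j(x,y)X_{\gamma j}(e^{j,y})\,dy .
$$
Lemma A.1(iii) and (B.3) give
$$
\operatorname{Cov}(S,f(S))=\sum_j\mathbb E\,\mathcal T_j(\Theta_j,\psi_0)+\int\sum_{j\in I_\gamma}\mathbb E\,\mathcal T_j(\Theta_{\gamma j},\psi_0)\,\nu(d\gamma). \tag{B.7}
$$

Lemma A.1, Lemma A.3(ii) and (B.6) yield three facts.

* (a) We have $|\Theta_j|\le Cc_j\theta_j(x)$, and $\Theta_j(x,\cdot)$ has cost at most $C\varrho(x)\Lambda_j$. Also $|\partial_x\Theta_j|=p_j(x)|H_j(e^{j,x})-\mathbb E_jH_j|\le Cc_j$.
* (b) For $k\ne j$, we have $|\partial_k\Theta_j|\le Cc_k\varrho(x)$, and $\partial_k\Theta_j(x,\cdot)$ has cost at most $C\varrho(x)\Lambda_k$. This uses the first formula for $\Theta_j$, so only first derivatives of $H$ appear.
* (c) We have $|\Theta_{\gamma j}|\le C\theta_j(x)$, and $\Theta_{\gamma j}(x,\cdot)\preceq C\varrho(x)\mathbf 1_{I_\gamma}$ with tight frontiers.

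**Step 4. Moving the test function back to $\epsilon$.** Put $\psi_j(e)=\psi_0(e^{j,0})$. We claim that, if $|\Theta(x,e)|\le\theta_j(x)$ and $\psi\in\{\psi_0,\psi_j\}$, then
$$
\mathbb E\big|\mathcal T_j(\Theta,\psi)-\mathcal T_j(\Theta,1)\psi_0\big|\le C\|f''\|\Lambda_j. \tag{B.8}
$$

Let the $N_l$ be the gauges of $S$. For $u,v\ge1$, set
$$
\Omega_{jk}(u,v)=\sum_l\omega_lN_l\big(\epsilon,\ m_{lj}(u+|\epsilon_j|)+m_{lk}(v+|\epsilon_k|)\big).
$$
Suppose that $e$ agrees with $\epsilon$ outside $\{j,k\}$, with $|e_j|\le u$ and $|e_k|\le v$. Then $|\psi(e)-\psi_0(\epsilon)|\le C\|f''\|\Omega_{jk}(u,v)$.

For $l\notin\{j,k\}$, apply Lemma A.4. For $l\in\{j,k\}$, bound the indicator in the gauge by $m_{ll}$. This gives $\mathbb E\Omega_{jk}(u,v)\le C(c_ju+c_kv)$.

In $\mathcal T_j^3$ the coordinate $\hat e_k$ is random. However, $\Omega_{jk}$ increases in $v$, so for every $t$,
$$
\varrho(t)\,\Omega_{jk}(\langle x\rangle,\langle t\rangle)\le C\int_1^\infty v^{-5/2}\,\Omega_{jk}(\langle x\rangle,v)\,dv .
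$$
The right side does not involve $t$, and its mean is at most $C(c_j\langle x\rangle+c_k)$. By Lemma A.1(i)–(ii), $\mathcal T_j^3$ contributes at most $C\|f''\|\sum_k\omega_km_{kj}(c_j+c_k)$ to (B.8).

In the other two terms only coordinate $j$ moves. The term $\mathcal T_j^1$ contributes at most $C\|f''\|c_j^2$. For $\mathcal T_j^2$, the same integral bound and $\theta_j\le C\varrho$ give $C\|f''\|\omega_jc_j$. Now (B.4) proves (B.8).

The proof also applies when $\mathcal T_j$ is formed from a part of $S$, with $\psi_0$ unchanged.

**Step 5. The first sum in (B.7).** Let $T_H=\sum_j\mathcal T_j(\Theta_j,1)$. By (a), (B.8) and (B.5), the first sum differs from $\mathbb E[T_H\psi_0]$ by at most $C\|f''\|\mathcal E$. It remains to bound the cost of $T_H$.

The term $\mathcal T_j^1$ has cost at most $Cc_j\Lambda_j$, by (a), (B.6), the product rule and averaging over $x$.

For $\mathcal T_j^2$, write $\tau=\tau_{\alpha j}$. Then
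$$
|\Theta_j(\tau(e),e)-\Theta_j(\tau(e'),e')|\le Cc_j|e-e'|_j+C\int\varrho(y)\,|\partial_jH_j(e^{j,y})-\partial_jH_j(e'^{j,y})|\,dy .
$$
This factor therefore has cost at most $C\Lambda_j$, and it is bounded by $Cc_j$. The factor $J_{\alpha j}$ is bounded and has cost at most $C\bar c_{I_\alpha}$. By (B.4), $\mathcal T_j^2$ has cost at most $Cc_j\Lambda_j$.

For $\mathcal T_j^3$, fix $\alpha$ and $k$. The integrand is $D_{\alpha kj}(e^{j,x})$ times $p_k(t)\Theta_j(x,e^{k,t})$, evaluated at $t=\tau_{\alpha k}(e^{j,x})$. We change its three ingredients in turn and integrate over $x$.

* Changing $D_{\alpha kj}$ costs at most $Cc_j\lambda_{\alpha kj}$, by averaging over $x$.
* Changing $t$ costs at most $Cm_{kj}(c_j+c_k)\bar c_k$. Indeed, $t$ moves by at most $|e-e'|_k$, and by (a) and (b) the second factor is $C(c_j+c_k)\varrho(x)$-Lipschitz in $t$.
* To change $e$ at a fixed $t$, apply Lemma A.1(iv) to $\phi(u)=\Theta_j(x,e^{k,u})-\Theta_j(x,e'^{k,u})$. This replaces $t$ by an independent variable with density $\varrho$. By (a), (b) and averaging, the cost is at most $Cm_{kj}(\Lambda_j+\Lambda_k)$.

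By (B.4), $\mathcal T_j^3$ has cost at most $C(c_j\Lambda_j+\sum_k\omega_km_{kj}\Lambda_k)$. Sum over $j$, using $\sum_jm_{kj}\le K$ and (B.5). The cost of $T_H$ is at most $C\mathcal E$.

**Step 6. The second sum in (B.7).** Fix $\gamma$ and $j\in I_\gamma$. Let $S^{\rm near}$ be the integral of $X_\alpha$ over the labels with $I_\alpha\cap I_\gamma\ne\emptyset$. These labels have measure at most $\sum_{k\in I_\gamma}\omega_k\le\bar c_{I_\gamma}$. Let $S^{\rm far}=S-S^{\rm near}$, and split $\mathcal T_j$ accordingly. Define
$$
T_{\gamma j}=\mathcal T_j^{\rm far}(\Theta_{\gamma j},1)+\mathbb E_j[U_{\gamma j}S^{\rm near}].
$$

In the far part, $\mathcal T_j^2$ vanishes, and every $k$ in $\mathcal T_j^3$ lies outside $I_\gamma$. By (c), Lemma A.3(iii) applies to the tight frontier $e\mapsto\tau_{\alpha k}(e^{j,x})$. It gives $\Theta_{\gamma j}(x,\hat e)\preceq C\varrho(x)\mathbf 1_{I_\gamma}$ as a function of $e$. By Step 2, the far part has cost at most $C(\Lambda_j+c_j\bar c_{I_\gamma})$.

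The near part $\mathbb E_j[U_{\gamma j}S^{\rm near}]$ is bounded by $C\bar c_{I_\gamma}$. By the product and averaging rules, its cost is at most
$$
C\int_{\{I_\alpha\cap I_\gamma\ne\emptyset\}}(\bar c_{I_\alpha}+\bar c_{I_\gamma})\,\nu(d\alpha).
$$
By symmetry in $\alpha$ and $\gamma$, the integral of this bound over $\gamma$ is at most $C\int\bar c_{I_\gamma}^{\,2}\,d\nu\le C\mathcal E$.

We next bound the error. Since $\psi_j$ does not depend on $e_j$, (B.3) and Lemma A.1(iii) give
$$
\mathbb E\,\mathcal T_j^{\rm near}(\Theta_{\gamma j},\psi_j)=\mathbb E\big[\psi_j\,\mathbb E_j(U_{\gamma j}S^{\rm near})\big].
$$
On the left, two applications of (B.8) let us replace $\psi_j$ by $\psi_0$, with error at most $C\|f''\|\Lambda_j$. On the right, we make the same replacement using $\mathbb E|\psi_j-\psi_0|\le C\|f''\|c_j$. Applying (B.8) to the far part as well, we get
$$
\big|\mathbb E\,\mathcal T_j(\Theta_{\gamma j},\psi_0)-\mathbb E[T_{\gamma j}\psi_0]\big|\le C\|f''\|(\Lambda_j+c_j\bar c_{I_\gamma}).
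$$

Finally, (B.4) and (B.5) give
$$
\int\sum_{j\in I_\gamma}(\Lambda_j+c_j\bar c_{I_\gamma})\,\nu(d\gamma)\le2\sum_jc_j\Lambda_j\le C\mathcal E .
$$
Hence $T=T_H+\int\sum_{j\in I_\gamma}T_{\gamma j}\,\nu(d\gamma)$ satisfies (B.2). ∎

### Proof of Proposition 3.1

The density is 1-Lipschitz, and $\mathbb E|\epsilon_i|^3\le(\mathbb E\epsilon_i^4)^{3/4}=24^{3/4}<11$. Each $h_i(e)=(Me)_i$ is regular at $i$.

We have $S=\sum_jc_j\epsilon_j$ and $\sigma^2=2\|c\|^2$. Put $t_j=c_j/\sigma$, so that $\sum_jt_j^2=1/2$. The number $\mathbb Ee^{\mathrm iS/\sigma}$ has modulus $\prod_j(1+t_j^2)^{-1}\ge e^{-1/2}$. Its argument is $-x$, where $x=2\sum_j(t_j-\arctan t_j)$.

For $0\le t\le2^{-1/2}$, we have $t^3/5\le t-\arctan t\le t^3/3$. Hence $\frac25\sum_jt_j^3\le x\le\frac14$. It follows that $|\mathbb E\sin(S/\sigma)|\ge e^{-1/2}\sin x\ge\frac15\sum_jt_j^3$. ∎

## C. Proofs for Sections 4 and 5

### Proof of Theorem 4.1

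With $u=M\mathbf 1$, the map defining $Z$ is a contraction in the norm $\max_i|z_i|/u_i$. So (4.1) has a unique solution $Z(e)$.

**Step 1. Frontiers.** Suppose first that the $F_i$ are smooth. Let $Z^{k,s}(e)$ solve the system in which the $k$th equation is replaced by $Z_k=s$. Let $\tilde Z$ denote either $Z$ or $Z^{k,s}$. Let $\tilde B$ be $B$, with row $k$ set to zero in the second case. Put
$$
\Gamma=\operatorname{diag}\{F_l'(\tilde Z_l)\},\qquad R=(I-\tilde B\Gamma)^{-1}.
$$
The Jacobian of $\tilde Z$ is $R$, with column $k$ set to zero in the second case.

Since $|\tilde B\Gamma|\le A$, the walk expansions of Lemma A.2 give
$$
|R|\le M,\qquad R_{ll}\ge\tfrac12,\qquad|R_{lj}|/R_{ll}\le m_{lj}/m_{ll}.
$$
For the middle bound, note that $R_{ll}=1/(1-x)$, where $x$ is the weight of the first-return loops at $l$ and $|x|\le1-1/m_{ll}$.

Thus, for every unit $l$ that is not held fixed and every level $t$, we have $\{\tilde Z_l>t\}=\{e_l>\tau(e)\}$ for a tight frontier $\tau$. Write the bounded-variation part of $F_l'$ as a constant plus an integral of indicators. This gives $\Gamma_{ll}\preceq C\mathbf 1_l$.

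**Step 2. Regularity.** The resolvent identity reads
$$
R(e)-R(e')=R(e)\tilde B\{\Gamma(e)-\Gamma(e')\}R(e').
$$
Since $|R\tilde B|\le M$, it gives $R_{ij}\preceq C(m_{il}m_{lj})_l$. Also $m_{ij}\mathbf 1_i\le(m_{il}m_{lj})_l$. By the product rule, $F_i(\tilde Z_i)$ is regular at $i$, with $C$ in place of $K$.

Because $(I+A)M\le2M$, the components of $V_i$ are regular at $i$. By the chain and product rules, so are $g_i(V_i)$ and $g_{\alpha i}(V_i)$. By uniqueness, the frontier of $\{Z_k>s\}$ equals
$$
s-\mu_k-\sum_lB_{kl}F_l(Z_l^{k,s}),
$$
which is regular at $k$ for the same reason.

**Step 3. Approximation.** Outside a countable set, $r(z)=r(-\infty)+\int1(z>s)\,dr(s)$. Replace the constant by $r(-\infty)1(z>-t)$, and expand the products in (4.2). Normalize the measures in $s$ to probabilities, moving their signs and masses into the factors $b_{\alpha k}$. This produces a threshold statistic with weights $\omega$ and constant $C$. Apply Theorem 3.2 and let $t\to\infty$.

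For general $F_i$, convolve each $F_i$ with a smooth density of shrinking support. Assumption 3 is preserved, and the solutions converge uniformly. The Lipschitz and monotonicity bounds of Step 1 pass to the limit. Hence each $Z_k$ has no atoms, and $1(Z_k>s)\preceq\mathbf 1_k$ still holds. The approximating statistics converge to $S$ almost surely, with bounded differences, and so in $L^2$. Thus (3.1) passes to the limit. ∎

### Proof of Proposition 4.1

In this proof $C$ may also depend on the moment bounds. Multiply each $\tilde g_{it}$ by a smooth cutoff that equals one on $\|v\|\le\rho$ and vanishes on $\|v\|\ge2\rho$. For each fixed $\rho\ge1$, Theorem 4.1 applies to the truncated statistic, with a constant that does not depend on $n$. By (3.2), it therefore suffices to show that the remainder has variance at most $C\|c\|^2/\rho^2$.

The remainder of $\tilde g_{it}$ and its gradient are bounded by $C\rho^{-1}\langle v\rangle^{K+1}$. From (4.1), $\langle V_i\rangle\le C\sum_am_{ia}\langle\epsilon_a\rangle$. Resample $\epsilon_j$, and put $D=1+|\epsilon_j-\epsilon_j^*|$. By Jensen's inequality, the remainder changes by at most
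$$
C\rho^{-1}D^{K+1}\sum_{i,a}\omega_im_{ia}\langle\epsilon_a\rangle^{K+1}N_i(\epsilon,m_{ij}D).
$$

On squaring, each term carries a weight $\langle\epsilon_a\rangle^{K+1}\langle\epsilon_{a'}\rangle^{K+1}$. This weight preserves the product form of the law and has bounded mean. The weighted densities are bounded, because $p_a^2\le2K\min(G_a,1-G_a)$ and all moments are bounded.

Hence (B.1), with $\xi=\epsilon$, applies under the weighted law. The Efron–Stein inequality bounds the variance by
$$
C\rho^{-2}\sum_{i,k,j}\omega_i\omega_km_{ij}(m_{kj}+m_{ki})\le C\|c\|^2/\rho^2.\qquad∎
$$

### Proof of Corollary 4.1

By the Cramér–Wold device, it suffices to treat $x_n^\top\mathcal S_n$ for unit vectors $x_n$. Take $V_i=(Y_i,W_{i\cdot}Y)$.

The ratio $\Phi'/\Phi$ and its first two derivatives grow at most polynomially. So the parameter derivatives of the first sum in the log-likelihood have the form allowed in Proposition 4.1.

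The derivative of the determinant term with respect to $\lambda$ is
$$
-\sum_{t\ge1}\lambda^{t-1}\sum_{i_1,\dots,i_t}w_{i_1i_2}\cdots w_{i_ti_1}\prod_{k\in\{i_1,\dots,i_t\}}1(Z_k>0).
$$
Put $\zeta=\bar\lambda\sup_n\|W\|_\infty$. The closed walks of length $t$ through a given unit have total absolute coefficient at most $t\|W\|_\infty\zeta^{t-1}$.

The terms with $t\le t_0$ therefore have the form (4.2), with $\omega$ a constant multiple of $\mathbf 1$ and with $K$ depending on $t_0$. The remaining terms have profile $\|W\|_\infty\sum_{t>t_0}t\zeta^{t-1}\mathbf 1$. By Theorem 3.1, their variance divided by $\|c\|^2$ tends to zero as $t_0\to\infty$, uniformly in $n$. Apply Proposition 4.1 for each large $t_0$, and then let $t_0\to\infty$. ∎

### Proof of Proposition 5.1

Let $x_t=\zeta^{-t}\|A^t\|_1$. Fix a column $j$ of $A^t$ and a radius $D\ge1$. The rows with $d_{ij}\le D$ contribute at most $C_1D^d\zeta^t$, where we take $C_1\ge1$.

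A walk of length $t$ from $i$ to $j$ has a step of length at least $d_{ij}/t$. Summing over the position of that step gives
$$
(A^t)_{ij}\le K(t/d_{ij})^\vartheta\sum_{s<t}\zeta^{t-1-s}\|A^s\|_1 .
$$
Summing over the rows with $d_{ij}>D$, we obtain
$$
x_t\le C_1D^d+C_2\,t^{\vartheta+1}D^{d-\vartheta}\max_{s<t}x_s .
$$
Choose $D=D_t=\max\{1,(2C_2t^{\vartheta+1})^{1/(\vartheta-d)}\}$. Induction from $x_0=1$ gives $x_t\le2C_1D_t^d$. Since $D_t$ grows polynomially, $\|M\|_1\le\sum_t\zeta^tx_t$ is bounded. ∎

## References

Acemoglu, D., V. M. Carvalho, A. Ozdaglar, and A. Tahbaz-Salehi (2012): "The Network Origins of Aggregate Fluctuations," *Econometrica*, 80, 1977–2016.

Chatterjee, S. (2008): "A New Method of Normal Approximation," *Annals of Probability*, 36, 1584–1610.

Chatterjee, S. (2009): "Fluctuations of Eigenvalues and Second Order Poincaré Inequalities," *Probability Theory and Related Fields*, 143, 1–40.

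Chen, L. H. Y., L. Goldstein, and Q.-M. Shao (2011): *Normal Approximation by Stein's Method*, Berlin: Springer.

Hoeffding, W. (1940): "Maßstabinvariante Korrelationstheorie," *Schriften des Mathematischen Instituts und des Instituts für Angewandte Mathematik der Universität Berlin*, 5, 181–233.

Jaffard, S. (1990): "Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications," *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire*, 7, 461–476.

Jenish, N., and I. R. Prucha (2012): "On Spatial Processes and Asymptotic Inference under Near-Epoch Dependence," *Journal of Econometrics*, 170, 178–190.

Jiang, W., Y. Wang, Z. Wu, and X. Xu (2025): "Limit Theorems for Network Data without Metric Structure," arXiv:2511.17928.

Kelejian, H. H., and I. R. Prucha (2001): "On the Asymptotic Distribution of the Moran I Test Statistic with Applications," *Journal of Econometrics*, 104, 219–257.

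Kojevnikov, D., V. Marmer, and K. Song (2021): "Limit Theorems for Network Dependent Random Variables," *Journal of Econometrics*, 222, 882–908.

Lee, L.-f. (2004): "Asymptotic Distributions of Quasi-Maximum Likelihood Estimators for Spatial Autoregressive Models," *Econometrica*, 72, 1899–1925.

Lee, L.-f., C. Yang, and J. Yu (2023): "QML and Efficient GMM Estimation of Spatial Autoregressive Models with Dominant (Popular) Units," *Journal of Business & Economic Statistics*, 41, 550–562.

Leung, M. P., and H. R. Moon (2019): "Normal Approximation in Large Network Models," arXiv:1904.11060.

Li, W., and R. Lunde (2026): "Central Limit Theorems and Network-Free Inference for Heterogeneous Spatial Autoregressions on Sparse Graphons," arXiv:2610.40630.

Lu, C., X.-J. Wang, and Z.-S. Zhang (2026): "Berry–Esseen Bounds for $L_p(d)$-Near-Epoch Dependent Random Variables and Their Applications," arXiv:2612.37251.

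Wu, W. B. (2005): "Nonlinear System Theory: Another Look at Dependence," *Proceedings of the National Academy of Sciences*, 102, 14150–14154.

Wu, Z., W. Jiang, and X. Xu (2025): "Applications of Functional Dependence to Spatial Econometrics," *Econometric Theory*, doi:10.1017/S026646662400015X.

Xu, X., and L.-f. Lee (2015): "Maximum Likelihood Estimation of a Spatial Autoregressive Tobit Model," *Journal of Econometrics*, 188, 264–280.
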